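\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\sgn}{sgn}

\title{The number of ways to place the blips of a generalized checkerboard matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A generalized checkerboard matrix has $k$ adjustable weights, and Chen, Lin, Miller and Yu showed that these determine its $k$ large eigenvalues to leading order. We ask how many real weight vectors put these eigenvalues exactly at prescribed points $Nw/k+\lambda_i$, where $w\ne0$ and the $\lambda_i$ are fixed and distinct. As the size $N$ tends to infinity through multiples of $k$, this number converges in distribution to the number $R\le k!$ of real solutions of the additive inverse eigenvalue problem for a $k\times k$ hollow GOE matrix.

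We then let $k\to\infty$ and find two transitions. The least separation of the $\lambda_i$ that guarantees $R=k!$ is $(\sqrt2+o(1))\log k$ in probability, whereas the classical criteria require a separation of order $\sqrt k$. Almost all solutions remain real for much longer. If the $\lambda_i$ are equally spaced with gap $\delta$, and $\delta^2=8\log k-4\log\log k+8x$ with $x$ fixed, then $R/k!$ converges in probability to $\exp(-\frac{\sqrt\pi}{4}e^{-x})$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}
In most of random matrix theory the ensemble is given and the eigenvalues are sought, the model result being Wigner's semicircle law \cite{Wig}. Burkhardt et al.\ \cite{B+} found that freezing a periodic pattern of entries of a Wigner matrix splits the spectrum into a bulk of size $\sqrt N$ and a few eigenvalues of size $N$. Non-Hermitian versions and anticommutators of their matrices are treated in \cite{C+,Br+}. Chen, Lin, Miller and Yu \cite{CLMY} gave each residue class its own frozen value.

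\begin{defi}
Let $W=(w_1,\dots,w_k)\in\R^k$. The $N\times N$ \textbf{$(k,W)$-checkerboard matrix} $A_N(W)$ has $(i,j)$ entry $w_u$ if $i\equiv j\equiv u\pmod k$, and $a_{ij}=a_{ji}$ if $i\not\equiv j\pmod k$. The $a_{ij}$ with $i<j$ are independent copies of a real random variable with mean $0$, variance $1$ and all moments finite.
\end{defi}

\begin{defi}
A \textbf{hollow GOE matrix} is a real symmetric matrix with zero diagonal and independent standard Gaussian entries above the diagonal.
\end{defi}

By \cite{CLMY}, a weight $w\neq0$ that occurs $r$ times produces $r$ eigenvalues near $Nw/k$, called a \textbf{blip}. The averaged shape of the blip is that of an $r\times r$ hollow GOE spectrum shifted by $(k-1)/w$, whatever the other weights are. The authors use this to steer the spectrum, for instance to put blips at the Fibonacci multiples of $N$.

\subsection{Tuning the Weights}
There are $k$ weights and $k$ large eigenvalues, and to leading order each of the $k!$ assignments of $k$ targets to the residue classes works. This suggests the following question.
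\begin{quote}
\emph{Once the random entries have been drawn, how many weight vectors put the large eigenvalues exactly on the targets? How close together can the targets be before some of the $k!$ choices are lost?}
\end{quote}
The answer is governed by a problem of size $k$.

\begin{defi}
Let $H$ be a $k\times k$ matrix and let $\lambda=(\lambda_1<\dots<\lambda_k)$ be a real list. A \textbf{solution} is a vector $d\in\C^k$ such that $\diag(d)+H$ has eigenvalues $\lambda_1,\dots,\lambda_k$. We write $R(H,\lambda)$ for the number of solutions in $\R^k$. The list is \textbf{$\delta$-separated} if $\lambda_{i+1}-\lambda_i\ge\delta$ for all $i$.
\end{defi}

For example, let $k=2$ and $\lambda_2-\lambda_1=\delta$. The matrix
\[
\begin{pmatrix} d_1&h\\ h&d_2\end{pmatrix}
\]
has the required spectrum when $d_1+d_2=\lambda_1+\lambda_2$ and $(d_2-d_1)^2=\delta^2-4h^2$. Both solutions are real if $|h|<\delta/2$, and neither is real if $|h|>\delta/2$.

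Finding $d$ is the additive inverse eigenvalue problem; see \cite{Chu} for a survey and \cite{CFK} for recent algebraic work. We use the following fact about it.

\begin{prop}[Friedland \cite{Fr}]\label{prop:fr}
For every complex $k\times k$ matrix and every prescribed spectrum, the number of solutions in $\C^k$ is at least $1$ and at most $k!$.
\end{prop}

The classical sufficient conditions for real solutions, going back to Hadeler \cite{Ha} and collected in \cite{Chu}, ask that the separation exceed a constant multiple of a norm of $H$, such as the operator norm or the largest length of a row. For a hollow GOE matrix this means a separation of order at least $\sqrt k$. We know of no published work that determines when all, or almost all, of the solutions for a random matrix are real.

\subsection{Results}
From now on $H$ is a $k\times k$ hollow GOE matrix, with $k\ge2$. We first identify the limit as $N\to\infty$.

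\begin{thm}\label{thm:red}
Fix $k$, a real number $w\ne0$ and a list $\lambda_1<\dots<\lambda_k$. Let $R_N$ be the number of $W\in\R^k$ for which $Nw/k+\lambda_1,\dots,Nw/k+\lambda_k$ are all eigenvalues of $A_N(W)$, the same $a_{ij}$ being used for every $W$. As $N\to\infty$ through multiples of $k$, $R_N$ converges in distribution to $R(H,\lambda)$.
\end{thm}

Our two main theorems describe this limit for large $k$. The first locates the separation at which real solutions begin to disappear.

\begin{thm}\label{thm:all}
Let $\delta^*(H)$ be the infimum of those $\delta>0$ such that $R(H,\lambda)=k!$ for every $\delta$-separated list $\lambda$. Then, as $k\to\infty$,
\begin{equation}
\frac{\delta^*(H)}{\log k}\ \longrightarrow\ \sqrt2\qquad\text{in probability.}
\end{equation}
\end{thm}

The solutions lost at this scale are exceptional. For equally spaced targets, a positive proportion is first lost near $\delta=\sqrt{8\log k}$, and we can compute that proportion.

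\begin{thm}\label{thm:window}
Let $\lambda=(\delta,2\delta,\dots,k\delta)$, where $\delta=\delta_k>0$ satisfies
\begin{equation}
\delta^2\ =\ 8\log k-4\log\log k+8x_k,\qquad x_k\to x\in(-\infty,+\infty].
\end{equation}
Then, as $k\to\infty$,
\begin{equation}
\frac{R(H,\lambda)}{k!}\ \longrightarrow\ \exp\Big(-\frac{\sqrt\pi}{4}\,e^{-x}\Big)\qquad\text{in probability,}
\end{equation}
where the right side is $1$ if $x=+\infty$.
\end{thm}

\begin{rem}
Both transitions come from the $2\times2$ example, with $h$ replaced by an effective coupling between two classes that are assigned to neighboring targets. In Theorem \ref{thm:all} the other classes are arranged as badly as possible. Their second-order contributions then add up to $(\log k)^2/\delta$, which equals $\delta/2$ at $\delta=\sqrt2\log k$.

In Theorem \ref{thm:window} the arrangement is typical, but the other classes still affect the answer. Ignoring them would give the exponent $k\,\PP(|H_{12}|>\delta/2)\to e^{-x}/\sqrt\pi$. They multiply this exponent by the Wallis product
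\begin{equation}\label{eq:wallis}
\prod_{m\ge2}\frac{m(m-1)}{(m-1/2)^2}\ =\ \frac\pi4 .
\end{equation}
\end{rem}

\begin{rem}
For checkerboard matrices the limits are taken in the order $N\to\infty$, then $k\to\infty$. Theorem \ref{thm:window} covers the critical window and all larger gaps. We do not estimate the proportion of real solutions for gaps below the window.
\end{rem}

Fixed point arguments are the traditional tool for this problem \cite{Ha,Chu}, and the description of its Jacobian by squared eigenvector entries is standard \cite{FNO}. The idea that a nearly diagonal random matrix is governed by rare resonant pairs is familiar in physics; see \cite{YK}. What we add is an eigenvalue inequality that holds for all $k!$ orderings at once with the sharp constant, and a construction that attaches a real or complex solution to almost every ordering.

We prove Theorem \ref{thm:red} in \S\ref{sec:red} and Theorem \ref{thm:all} in \S\ref{sec:all}. Solutions in the critical window are constructed in \S\ref{sec:window} and counted in \S\ref{sec:count}. Two estimates are left to the appendices.

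\section{The Weight Equations and the Hollow GOE}\label{sec:red}

We write $M_{S,T}$ for a submatrix and $M_S$ for $M_{S,S}$. Scalars stand for multiples of the identity. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{HS}$, and matrix error terms are measured in $\|\cdot\|$. The eigenvalues of a real symmetric $M$ are $\eig_1(M)\le\eig_2(M)\le\cdots$.

\subsection{Removing the Bulk}

\begin{proof}[Proof of Theorem \ref{thm:red}]
Let $n=N/k$ and $X=A_N(0)$. By \cite[Appendix B]{B+}, $\|X\|\le N^{2/3}$ with probability tending to $1$. Let $U$ be the $N\times k$ matrix whose columns $u_1,\dots,u_k$ are the normalized indicator vectors of the residue classes. Then $A_N(W)=X+nU\diag(W)U^T$, and in an orthonormal basis beginning with the $u_i$ this matrix is
\[
\begin{pmatrix} n\diag(W)+H_N&Y^T\\ Y&X'\end{pmatrix},\qquad H_N=U^TXU .
\]
The central limit theorem shows that $H_N$ converges in distribution to $H$.

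The vector $Xu_i$ vanishes on class $i$. As $m$ runs over a class other than $i$ and $j$, the products $(Xu_i)_m(Xu_j)_m$ are independent, with mean $\mathbf 1_{i=j}$ and bounded variance. Hence $Y^TY/n=(U^TX^2U-H_N^2)/n\to k-1$ in probability. Since $\|X'\|\le\|X\|$, it follows that
\[
E_i\ :=\ Y^T(nw+\lambda_i-X')^{-1}Y-\frac{k-1}{w}\ \longrightarrow\ 0
\]
in probability. The $E_i$ do not depend on $W$. Put $d_j=n(w_j-w)+(k-1)/w$. By the Schur complement formula, with probability tending to $1$ the number $R_N$ counts the real solutions of
\begin{equation}\label{eq:weights}
\det\big(\lambda_i-\diag(d)-H_N-E_i\big)\ =\ 0,\qquad 1\le i\le k .
\end{equation}

By Skorokhod's representation we may assume that $H_N\to H$ and $E_i\to0$ almost surely. The real symmetric matrices with spectrum $\lambda$ form a compact manifold of dimension $\binom k2$. By Sard's theorem, $H$ is almost surely a regular value of the map on this manifold that erases the diagonal. At each preimage of $H$, no nonzero diagonal matrix is then tangent to the manifold. Equivalently, every real solution of the limiting form of \eqref{eq:weights} is nondegenerate.

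Each such solution therefore has a neighborhood that, for large $N$, contains exactly one real solution of \eqref{eq:weights}. Conversely, if a real $d$ solves \eqref{eq:weights}, then $\diag(d)+H$ has an eigenvalue within $o(1)$ of each $\lambda_i$. Such $d$ stay bounded and can accumulate only at solutions of the limiting problem. Thus the two counts agree for large $N$.
\end{proof}

\subsection{Orderings and Gaussian Bounds}
For the rest of the paper $k\to\infty$ and $L=\log k$. \emph{With high probability} means with probability tending to $1$, and $C$ denotes a constant independent of $k$.

For a permutation $\sigma$ let $H^\sigma=(H_{\sigma(i)\sigma(j)})$. A solution for $H^\sigma$ becomes a solution for $H$ when $d_i$ is moved to place $\sigma(i)$. Call $d\in\C^k$ \textbf{increasing} if $\Re d_i+\Im d_i$ is strictly increasing in $i$. Since $\sigma$ can be recovered by sorting,
\begin{equation}\label{eq:inj}
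\text{increasing solutions for different $\sigma$ give different solutions for $H$.}
\end{equation}

We often use Gaussian concentration: a $K$-Lipschitz function of independent standard Gaussians exceeds its mean by $u$ with probability at most $e^{-u^2/(2K^2)}$.

\begin{lem}\label{lem:weighted}
Let $H'$ be a hollow GOE matrix of size at most $k$. Let $\rho=\diag(\rho_m)$ be deterministic, with $0\le\rho_m\le\rho_*\le1$ and $\sum\rho_m^2\le3L$. With probability at least $1-k^{-3}$, we have $\|\rho H'\rho\|\le C\rho_*\sqrt L$, and every column of $\rho H'$ has length at most $C\sqrt L$.
\end{lem}

\begin{proof}
Bandeira and van Handel \cite[Theorem 1.1]{BvH} proved that a symmetric matrix of size at most $k$ with independent centered Gaussian entries of variances $s_{ij}^2$ has expected norm at most $C\max_i(\sum_js_{ij}^2)^{1/2}+C\max_{i,j}s_{ij}\sqrt{\log k}$. This gives $\E\|\rho H'\rho\|\le C\rho_*\sqrt L$. A column of $\rho H'$ has expected length at most $\sqrt{3L}$. The two quantities are $\sqrt2\rho_*^2$-Lipschitz and $1$-Lipschitz respectively, so concentration finishes the proof.
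\end{proof}

\section{The Threshold for All Solutions to Be Real}\label{sec:all}

Theorem \ref{thm:all} follows at once from Propositions \ref{prop:upper} and \ref{prop:lower}. In this section $\delta=aL$ with $a$ fixed, and constants may depend on $a$.

\subsection{A Real Solution for Every Ordering}
The following inequality takes the place of the bound $|v^THv|\le\|H\|\,\|v\|^2$. It is proved in Appendix \ref{app:form}.

\begin{lem}\label{lem:form}
Fix $a>0$ and $b>1/a$. With high probability, for all permutations $\sigma$ and all $v\in\R^k$,
\begin{equation}
|v^TH^\sigma v|\ \le\ \sum_{m=1}^k\big(bL+aL\,(m-2)_+\big)v_m^2 .
\end{equation}
\end{lem}

\begin{prop}\label{prop:upper}
If $a>\sqrt2$, then with high probability $R(H,\lambda)=k!$ for every $aL$-separated list $\lambda$.
\end{prop}

\begin{proof}
Choose $b$ with $1/a<b<a/2$ and assume the conclusion of Lemma \ref{lem:form}. Fix $\lambda$ and $\sigma$. For real $d$ in the cube $\max_i|d_i-\lambda_i|\le bL$, let $M=\diag(d)+H^\sigma$. Since $2bL<\delta$, the vector $d$ is increasing and $d_{i+m-1}-d_i\ge\delta(m-2)_+$ for $m\ge1$.

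Apply the lemma to an ordering that begins $\sigma(i),\sigma(i+1),\dots,\sigma(k)$. It shows that $v^TMv\ge(d_i-bL)\|v\|^2$ for all $v$ supported on $\{i,\dots,k\}$. By the min-max principle, $\eig_i(M)\ge d_i-bL$. An ordering that begins $\sigma(i),\sigma(i-1),\dots,\sigma(1)$ likewise gives $\eig_i(M)\le d_i+bL$.

The continuous map $d\mapsto(\lambda_i+d_i-\eig_i(M))_i$ thus sends the cube to itself. By Brouwer's theorem it has a fixed point, which is an increasing real solution for $H^\sigma$. Now use \eqref{eq:inj} and Proposition \ref{prop:fr}.
\end{proof}

\subsection{A Nonreal Solution}

\begin{prop}\label{prop:lower}
If $0<a<\sqrt2$ and $\lambda=(\delta,2\delta,\dots,k\delta)$, then with high probability there is a nonreal solution, and hence $R(H,\lambda)<k!$.
\end{prop}

\begin{proof}
\emph{The ordering.} Split $\{3,\dots,k\}$ into two fixed sets whose sizes differ by at most one. Relabel the indices $1,2$ as $0,1$. Label the first set $-1,-2,\dots$ in decreasing order of $(H_{1i}+H_{2i})^2$, and the second set $2,3,\dots$ in decreasing order of $(H_{1i}-H_{2i})^2$. Let $J$ be the resulting interval of integers, $S=\{0,1\}$ and $J'=J\setminus S$. Let $B$ be the relabeled matrix divided by $\delta$. After scaling and translating, it suffices to find a nonreal $d$ for which $M=\diag(d)+B$ has spectrum $J$.

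With high probability all entries of $B$ are $O(L^{-1/2})$. Put $b_m=(B_{0m},B_{1m})^T$ and $f_\pm=(1,\pm1)^T/\sqrt2$. Among $k/2+O(1)$ independent squared standard Gaussians, the $n$th largest is $2\log(k/n)+o(L)$ uniformly in $n$, with high probability. (By monotonicity it is enough to check this at $n=\lfloor k^\alpha\rfloor$ for fixed $\alpha\in[0,1)$, where it follows from Chebyshev's inequality.) Since $\sum_{n\le k}2\log(k/n)/n=L^2+O(L)$, we get
\[
\sum_{m<0}\frac{(f_+^Tb_m)^2}{|m|}\ \longrightarrow\ g:=\frac1{a^2}\ >\ \frac12
\]
in probability. For $m<0$ the numbers $f_-^Tb_m$ are independent of the ordering, so $\sum_{m<0}(f_-^Tb_m)^2/|m|$ has mean $O(1/L)$. The same holds for $m\ge2$ with $f_+$ and $f_-$ exchanged. The mixed terms are negligible by Cauchy--Schwarz, and therefore
\begin{equation}\label{eq:Gamma}
-\sum_{m\in J'}\frac{b_mb_m^T}{m}\ \longrightarrow\ g\,(f_+f_+^T-f_-f_-^T)=\begin{pmatrix}0&g\\ g&0\end{pmatrix}=:\Gamma
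\end{equation}
in probability.

\emph{Resolvent bounds.} Let $d'=(d_m)_{m\in J'}$ range over the complex polydisc $|d_m-m|\le1/4$. The estimates below hold with high probability, uniformly in $d'$. For $i\in J$ let $J_i=J'\setminus\{i\}$ and $\rho=\diag(|m-i|^{-1/2})_{m\in J_i}$. The ordering depends only on two rows of $H$, so $\delta B_{J'}$ is a hollow GOE matrix. Lemma \ref{lem:weighted} and the bound on the entries give, for all $i$ simultaneously,
\[
\rho B_{J_i}\rho=O(L^{-1/2}),\qquad \rho B_{J_i,S}=O(1),\qquad \rho B_{J_i,i}=O(L^{-1/2})\ \text{ if } i\in J'.
\]
By a Neumann series, $G_i=(i-M_{J_i})^{-1}$ exists and equals $\diag((i-d_m)^{-1})+\rho\,O(L^{-1/2})\,\rho$. Set
\[
\Sigma_i\ =\ B_S+B_{S,J_i}G_iB_{J_i,S}.
\]
This is a continuous function of $d'$, and it is $O(1)$ uniformly in $i$. For fixed $i$ we have $(i-d_m)^{-1}=-1/m+O(m^{-2})$, so \eqref{eq:Gamma} gives $\Sigma_i=\Gamma+o(1)$.

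\emph{The eigenvalues $0$ and $1$.} These are eigenvalues of $M$ exactly when
\[
\det\big(i-\diag(d_0,d_1)-\Sigma_i\big)=0,\qquad i=0,1 .
\]
If $\Sigma_0=\Sigma_1=\Gamma$, the equations read $d_0d_1=(1-d_0)(1-d_1)=g^2$. They have the solution $d_0^*,d_1^*=\frac12\mp\ii\sqrt{g^2-1/4}$, at which the Jacobian determinant is $d_0^*-d_1^*\ne0$. By the implicit function theorem the actual equations have a solution $(d_0,d_1)=(d_0^*,d_1^*)+o(1)$ that depends continuously on $d'$. We make this choice, which is nonreal.

\emph{The other eigenvalues.} For $i\in J'$, the matrix $T_i=i-\diag(d_0,d_1)-\Sigma_i$ has a uniformly bounded inverse. This is clear when $|i|$ exceeds a large constant. For the remaining $i$ it holds because $\diag(d_0^*,d_1^*)+\Gamma$ has spectrum $\{0,1\}$. Eliminating first $J_i$ and then $S$, we find that $i$ is an eigenvalue of $M$ exactly when
\[
d_i\ =\ i-B_{i,J_i}G_iB_{J_i,i}-c_i^TT_i^{-1}c_i,\qquad c_i:=b_i+B_{S,J_i}G_iB_{J_i,i}=O(L^{-1/2}).
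\]
The right side is continuous in $d'$ and equals $i+O(1/L)$. Brouwer's theorem gives a point of the polydisc at which all of these equations hold.
\end{proof}

\section{The Critical Window}\label{sec:window}

Throughout this section $x\in\R$ is fixed and $\delta^2=8L-4\log L+8x+o(1)$. The Gaussian tail asymptotics give
\begin{equation}\label{eq:tau}
\tau\ :=\ \PP(|H_{12}|>\delta/2)\ =\ (1+o(1))\frac{e^{-x}}{k\sqrt\pi}.
\end{equation}
We divide by $\delta$, so that the matrix is $B=H/\delta$ and the target list is $(1,\dots,k)$. Our aim is to construct one increasing solution and to decide whether it is real.

\subsection{Reducing to neighboring pairs}
We reach $B$ by a deformation. Let $B'$ be any symmetric matrix obtained from $B$ by multiplying the entries $B_{j,j+1}$ by factors in $[0,1]$. We consider the matrices
\begin{equation}\label{eq:M}
M=\diag(d)+tB',\qquad t\in[0,1],\quad d\in\C^k,\quad \max_i|d_i-i|\le2 .
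\end{equation}
Let $r_0=L^{1/4}$ and $r_1=L^{10}$. Given a center $j$ and a radius $r\in\{r_0,r_1\}$, put
\[
I=I(j,r)=\{1\le i\le k:|i-j|\le r\},\qquad \rho=\diag\big((1+|i-j|)^{-1/2}\big).
\]
We use the same letter for restrictions of $\rho$. The next lemma says that the indices outside $I$ act on $I$ almost as a scalar. Its proof is in Appendix \ref{app:local}.

\begin{lem}\label{lem:local}
With high probability the following hold for all $j$, with deterministic and uniform error bounds.
\begin{enumerate}
\item[(a)] The sum of $B_{im}^2$ over $i<m$ in $I(j,r_0)$ is at most $\frac14+o(1)$.
\item[(b)] Let $r\in\{r_0,r_1\}$, let $M$ be as in \eqref{eq:M}, and let $z\in\C$ satisfy $|z-j|\le\sqrt r$. Then $z-M_{I^c}$ is invertible, each column of $(z-M_{I^c})^{-1}M_{I^c,I}$ has length $O(r^{-1/2})$, and
\begin{equation}\label{eq:local}
M_{I,I^c}(z-M_{I^c})^{-1}M_{I^c,I}=\kappa+E,\qquad \|\rho E\rho\|=O(r^{-1/2}\log r).
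\end{equation}
Here $\kappa\in[-\frac12,\frac12]$ depends only on $k,j,r$ and $t$.
\end{enumerate}
\end{lem}

In this subsection and the next we assume that these conclusions hold.

\begin{defi}
Suppose that $M$ in \eqref{eq:M} is real and has spectrum $\{1,\dots,k\}$. Let $\psi_m$ be a real unit eigenvector for the eigenvalue $m$, and let $P_{im}=\psi_m(i)^2$. We call $d$ a \textbf{dominant solution} for $tB'$ if $P_{ii}\ge1/2$ for all $i$.
\end{defi}

The matrix $P$ is doubly stochastic, and $\partial\eig_m(M)/\partial d_i=P_{im}$. So the Jacobian is invertible as long as every $P_{ii}>1/2$. We show that this can come close to failing only because of a single large entry next to the diagonal.

\begin{lem}\label{lem:coarse}
For each $\eta>0$ there is $c>0$ such that, for large $k$, every dominant solution has the following properties for every $j$.
\begin{enumerate}
\item[(a)] $|d_j-j|\le3/2$.
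\item[(b)] If $P_{jj}\le\frac12+c$, then $|B_{j,j+1}|\ge\frac12-\eta$ or $|B_{j-1,j}|\ge\frac12-\eta$.
\item[(c)] If $d_{j+1}-d_j\le c$, then $|B_{j,j+1}|\ge\frac12-\eta$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that there are counterexamples with $k\to\infty$ and $c\to0$. Let $I=I(j,r_0)$, and write $M_I+\kappa=\diag(i)+V$, so that $\|V\|\le4$. Fix $\zeta\in\C\setminus\R$, and put $z=j+\zeta$, $G=(z-M_I-\kappa)^{-1}$ and $G_0=\diag((z-i)^{-1})$. The identity $G=G_0+G_0(V+VGV)G_0$ shows that $\rho^{-1}G\rho^{-1}$ is bounded. Since $\|\rho E\rho\|\to0$,
\begin{equation}\label{eq:st}
\big((z-M)^{-1}\big)_I\ =\ (z-M_I-\kappa-E)^{-1}\ =\ G+o(1).
\end{equation}

Let $i\in I$ with $|i-j|\le1$. The spectral measure of $M_I+\kappa-i$ at the $i$th coordinate vector has mean $d_i+\kappa-i$ and variance $v_i=\sum_{m\in I}(tB'_{im})^2\le\frac14+o(1)$. Along a subsequence these measures converge to the law of a random variable $\xi_i$, with
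\[
\E\xi_i=\lim(d_i+\kappa-i),\qquad \operatorname{Var}\xi_i\le\lim v_i\le\tfrac14 .
\]
By \eqref{eq:st} the spectral measure of $M-i$, which has mass $P_{im}$ at $m-i$, has the same limit. Thus $\xi_i$ is integer valued, and $\alpha_i:=\PP(\xi_i=0)=\lim P_{ii}\ge1/2$.

Cauchy--Schwarz gives $(\E\xi_i)^2\le(1-\alpha_i)\E\xi_i^2$. Hence
\[
\tfrac14\ \ge\ \operatorname{Var}\xi_i\ \ge\ \alpha_i\E\xi_i^2\ \ge\ \alpha_i(1-\alpha_i),\qquad (\E\xi_i)^2\le\frac{1-\alpha_i}{4\alpha_i}\le\frac14 .
\]
This rules out counterexamples to (a). It also shows that $|\E\xi_i|=1/2$ forces $\alpha_i=1/2$. If $\alpha_i=1/2$, then equality holds throughout, so $v_i\to1/4$ and $\xi_i$ is uniform on $\{0,1\}$ or on $\{0,-1\}$.

For counterexamples to (c) we must have $\E\xi_j=1/2=-\E\xi_{j+1}$, so $\alpha_j=\alpha_{j+1}=1/2$. For counterexamples to (b) we have $\alpha_j=1/2$, and by symmetry we may suppose that $\xi_j$ is uniform on $\{0,1\}$. Then $P_{j,j+1}\to1/2$, and $P_{j,j+1}+P_{j+1,j+1}\le1$ again gives $\alpha_{j+1}=1/2$. In both cases $v_j,v_{j+1}\to1/4$. But Lemma \ref{lem:local}(a) gives $v_j+v_{j+1}-(tB'_{j,j+1})^2\le\frac14+o(1)$. Thus $|B_{j,j+1}|\ge\frac12-o(1)$, a contradiction.
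\end{proof}

\subsection{The effective coupling of a pair}
Fix $j<k$. When we work with the pair $\{j,j+1\}$, we subtract $j$ from all indices, diagonal entries and eigenvalues, so that the pair becomes $S=\{0,1\}$. Let $I$ be the window of radius $r_1$ about $0$, and let $I'=I\setminus S$. Put
\[
h=B_{01},\qquad b_m=(B_{0m},B_{1m})^T,\qquad f_\pm=(1,\pm\sgn h)^T/\sqrt2 ,
\]
and let $\widehat B$ be $B_I$ with its entries $(0,1)$ and $(1,0)$ replaced by zero. Define
\begin{equation}\label{eq:q}
q=\sum_{m\in I'}\Big(\frac{(f_+^Tb_m)^2}{1-m}+\frac{(f_-^Tb_m)^2}{m}\Big),\qquad
\gamma=h^2+\frac q2-\frac14,\qquad
\eps=L^{-1/2}+\|\rho\widehat B\rho\|_{HS}.
\end{equation}
Note that $q=O(\eps^2)$. The sign of $\gamma$ will decide whether the pair can be tuned with real values. With $\kappa$ as in \eqref{eq:local}, we use the coordinates
\begin{equation}\label{eq:coord}
d_0+\kappa=\tfrac12+s-p,\qquad d_1+\kappa=\tfrac12+s+p,\qquad d_m+\kappa=m+y_m\quad(m\in I').
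\end{equation}
If $h'=B'_{01}$, then in the basis $f_+,f_-$ we have
\begin{equation}\label{eq:A}
A\ :=\ M_S+\kappa\ =\ \frac12+s+\begin{pmatrix}t|h'|&-p\\ -p&-t|h'|\end{pmatrix}.
\end{equation}

\begin{lem}\label{lem:fine}
There are absolute constants $\eps_0>0$ and $C_1\ge1$ for which the following hold when $k$ is large. Suppose that $\eps\le\eps_0$, and that $B'_I$ agrees with $B_I$ except possibly in the entries $(0,1)$ and $(1,0)$.
\begin{enumerate}
\item[(a)] A dominant solution satisfies $|y_m|\le C_1\eps|m|$ for all $m\in I'$.
\item[(b)] Let $M$ be as in \eqref{eq:M}, with $|y_m|\le2C_1\eps|m|$ on $I'$. Then $z\in\{0,1\}$ is an eigenvalue of $M$ if and only if it is an eigenvalue of $A+\Sigma(z)$, where $\Sigma(z)$ is symmetric, is continuous in $d$, and satisfies
\begin{equation}\label{eq:Sigma}
\Sigma(z)\ =\ t^2\sum_{m\in I'}\frac{b_mb_m^T}{z-m}+O(\eps^3)\ =\ O(\eps^2).
\end{equation}
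\item[(c)] A dominant solution satisfies $s=O(\eps^2)$ and
\begin{gather}
(1+O(\eps))\,p^2\ =\ \tfrac14-t^2\big(h'^2+\tfrac q2\big)+O(\eps^3),\label{eq:p}\\
P_{00},\,P_{11}\ =\ \tfrac12+p+O(\eps^2),\qquad \sum_{m\notin S}(P_{0m}+P_{1m})=O(\eps^2).\label{eq:P}
\end{gather}
\end{enumerate}
All implied constants are absolute.
\end{lem}

\begin{proof}
In \eqref{eq:local} we now have $\|\rho E\rho\|\le L^{-4}\le\eps^3$.

(a) If $|m|>L$, the claim follows from $|y_m|\le5/2$. Otherwise let $\psi$ be the restriction of $\psi_m$ to $I$. By \eqref{eq:local},
\[
(\diag(i)+V+F)\psi=m\psi,\qquad F=t\widehat B+E,
\]
where $V$ consists of the diagonal entries $d_i+\kappa-i$ and the two entries $th'$. We have $\|V\|\le4$ and $\|\rho F\rho\|\le\eps$. Pairing the equation with the vector $(\sgn(m-i)\psi(i))_i$ gives $\sum_i|m-i|\psi(i)^2\le4+\eps\|\rho^{-1}\psi\|^2$. Hence
\[
\|\rho^{-1}\psi\|^2=\sum_i(1+|i|)\psi(i)^2\le5+|m|+\eps\|\rho^{-1}\psi\|^2,
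\]
and so $\|\rho^{-1}\psi\|^2\le C|m|$. Row $m$ of the equation now gives
\[
|y_m\psi(m)|=|(F\psi)(m)|\le(1+|m|)^{1/2}\eps\,\|\rho^{-1}\psi\|\le C\eps|m| .
\]
Since $\psi(m)^2\ge1/2$, part (a) follows.

(b) Eliminate $I^c$ by \eqref{eq:local}, which leaves $\widetilde M=M_I+\kappa+E$. Then
\[
\rho(z-\widetilde M_{I'})\rho=\diag\Big(\frac{z-m}{1+|m|}\Big)+O(\eps),\qquad
\rho\widetilde M_{I',S}=t\rho B_{I',S}+O(\eps^3)=O(\eps).
\]
The displayed diagonal entries have modulus at least $1/3$, so we may also eliminate $I'$. This gives $\Sigma(z)=E_S+\widetilde M_{S,I'}(z-\widetilde M_{I'})^{-1}\widetilde M_{I',S}$, and \eqref{eq:Sigma} follows.

(c) By (a), part (b) applies. For $z\in\{0,1\}$ the second elimination shows that the restriction of $\rho^{-1}\psi_z$ to $I'$ has length $O(\eps)$. Hence $\sum_{i\in I}|\psi_z(i)|=O(\sqrt{\log r_1})$, and by Lemma \ref{lem:local}(b) the restriction of $\psi_z$ to $I^c$ has length $O(L^{-4})$. Thus $\psi_0$ and $\psi_1$ have squared length $O(\eps^2)$ outside $S$. As $P$ is doubly stochastic, this gives the last estimate in \eqref{eq:P}.

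The real symmetric matrix $A$ has eigenvalues $\frac12+s\pm\omega$, where $\omega=(p^2+t^2h'^2)^{1/2}$. By (b) they are within $O(\eps^2)$ of $1$ and $0$. Hence $s=O(\eps^2)$ and $\omega=\frac12+O(\eps^2)$. By \eqref{eq:A}, the unit eigenvectors of $A$ may be taken to be $v_\pm=f_\pm+O(|p|)$. First-order perturbation theory gives
\[
\tfrac12+s+\omega+v_+^T\Sigma(1)v_+=1+O(\eps^4),\qquad
\tfrac12+s-\omega+v_-^T\Sigma(0)v_-=O(\eps^4).
\]
Subtracting, we get $2\omega=1-t^2q+O(\eps^3+|p|\eps^2)$. Squaring and using $|p|\eps^2\le\eps p^2+\eps^3$ proves \eqref{eq:p}.

Finally, up to sign, the restrictions of $\psi_0$ and $\psi_1$ to $S$ are $v_-+O(\eps^2)$ and $v_++O(\eps^2)$. Since $v_-(0)^2=v_+(1)^2=\frac12+\frac p{2\omega}$, the rest of \eqref{eq:P} follows.
\end{proof}

\subsection{The probability that a pair breaks}
From now on $\eps_0$ is a sufficiently small absolute constant, and $\eta=\eps_0^2/10$.

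\begin{defi}
A pair $\{j,j+1\}$ is \textbf{large} if $|h|\ge\frac12-\eta$. A large pair with $\eps\le\eps_0$ is \textbf{broken} if $\gamma>0$, and \textbf{safe} if $\gamma\le-L^{-1.02}-\eps^{5/2}$.
\end{defi}

\begin{lem}\label{lem:prob}
\begin{enumerate}
\item[(a)] A given pair is large with probability at most $k^{-1+5\eta}$, and broken with probability $O(\tau)$. Uniformly for $r_1<j<k-r_1$, it is broken with probability $(\frac\pi4+o(1))\tau$.
\item[(b)] With high probability, any two large pairs are more than $3r_1$ apart, every large pair is safe or broken, there are at most $L^{0.01}$ broken pairs, and each broken pair satisfies
\begin{equation}\label{eq:broken}
L^{-1.02}\le\gamma\le L^{-0.98},\qquad \eps\le L^{-0.49}.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
The bound for large pairs is the Gaussian tail bound. It shows that the expected number of occurrences of two large pairs within distance $3r_1$ is $O(r_1k^{-1+10\eta})=o(1)$.

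The quantity $\delta\|\rho\widehat B\rho\|_{HS}$ is independent of $h$. It is $\sqrt2$-Lipschitz in the entries of $H$ and has mean $O(\log L)$. Therefore
\begin{equation}\label{eq:zeta}
\delta\eps\le C\log L+Z,\qquad\text{where } Z\ge0 \text{ and }\PP(Z>u)\le e^{-u^2/4}.
\end{equation}
In particular $\PP(\eps>\eps_0)\le k^{-10\eta}$. So with high probability all large pairs have $\eps\le\eps_0$.

Let $Q=\delta^2q$. The variables $\delta f_\pm^Tb_m$ are independent standard Gaussians, independent of $h$. Thus $Q$ has bounded mean and variance, and for $\theta=1,2$,
\[
\E e^{\theta Q/4}=\prod_{m\in I'}\Big(1+\frac{\theta}{2(m-1)}\Big)^{-1/2}\Big(1-\frac\theta{2m}\Big)^{-1/2}.
\]
That is,
\begin{equation}\label{eq:mgf}
\E e^{Q/2}=1,\qquad \E e^{Q/4}=\prod_{m\in I'}\frac{\sqrt{m(m-1)}}{|m-1/2|}.
\end{equation}
If $r_1<j<k-r_1$, the last product tends to $\pi/4$, because the ranges $m\ge2$ and $m\le-1$ each contribute the square root of \eqref{eq:wallis}.

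Now condition on everything except $|h|$. With $g=\delta h$ we have $\delta^2\gamma=g^2-\delta^2/4+Q/2$. Let $\mathcal U$ be the event that the pair is large, has $\eps\le\eps_0$, and is not safe. Put $K=Q/2+\delta^2(L^{-1.02}+\eps^{5/2})$. On $\mathcal U$ we have $g^2\ge\max(\delta^2/8,\ \delta^2/4-K)$, so the conditional probability of $\mathcal U$ is at most
\begin{equation}\label{eq:dom}
C\tau\,e^{K/2}\,\mathbf 1_{\eps\le\eps_0}.
\end{equation}
When $\eps\le\eps_0$, the bound \eqref{eq:zeta} gives $\delta^2\eps^{5/2}\le o(1)+4\eps_0^{1/2}Z^2$; consider separately the cases $Z\le C\log L$ and $Z>C\log L$. By H\"older's inequality and \eqref{eq:mgf},
\[
\E\big[e^{3K/4}\mathbf 1_{\eps\le\eps_0}\big]\ \le\ C\,(\E e^{Q/2})^{3/4}\big(\E e^{12\eps_0^{1/2}Z^2}\big)^{1/4}\ \le\ C .
\]
Hence $\PP(\mathcal U)=O(\tau)$, and the factor multiplying $\tau$ in \eqref{eq:dom} is uniformly integrable.

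We may therefore restrict attention to the event $\{|Q|\le T,\ \eps\le L^{-0.49}\}$. The part of $\PP(\mathcal U)/\tau$ lost in this way tends to zero, uniformly in $j$, as $k\to\infty$ and then $T\to\infty$. On this event the conditional probability that $\delta^2\gamma>u$ is
\[
(1+o(1))\,\tau\,e^{Q/4-u/2},
\]
uniformly for bounded $u$, and this inequality forces the pair to be large. Taking $u=0$ and using \eqref{eq:mgf} proves (a).

The same formula shows that the conditional probability of $|\gamma|\le2L^{-1.02}$ or $\gamma>L^{-0.98}$ is $o(\tau)$. So $\mathcal U$ occurs without \eqref{eq:broken} with probability $o(\tau)=o(1/k)$. A union bound, and Markov's inequality for the number of broken pairs, complete the proof of (b).
\end{proof}

\subsection{A solution for each typical ordering}
Call $H$ \textbf{typical} if the conclusions of Lemma \ref{lem:local} and Lemma \ref{lem:prob}(b) hold. We now make a specific choice of $B'$. In each broken pair we shrink $h$ to the value $h'$ of the same sign for which $h'^2+q/2=\frac14-L^{-1}$, and we leave all other entries alone. By \eqref{eq:broken}, both $|h|$ and $|h'|$ are $\frac12+O(L^{-0.98})$.

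\begin{prop}\label{prop:real}
Let $H$ be typical and $k$ large. For every $t\in[0,1]$ there is a dominant solution for $tB'$, and it satisfies
\begin{equation}\label{eq:margin}
|d_i-i|\le\tfrac32,\qquad P_{ii}\ge\tfrac12+\tfrac14L^{-0.51},\qquad d_{i+1}-d_i\ge\tfrac14L^{-0.51}
\end{equation}
for all $i$. In particular, if no pair is broken, then $tB$ has an increasing real solution for every $t\in[0,1]$.
\end{prop}

\begin{proof}
We first show that every dominant solution satisfies \eqref{eq:margin}. By Lemma \ref{lem:coarse}, only the large pairs need attention. Lemma \ref{lem:fine} applies to each of them, since they are far apart. Whether the pair is safe or broken, we have $h'^2+q/2\le\frac14-\beta$, where $\beta=L^{-1.02}+\eps^{5/2}<\frac14$. As $\eps_0$ is small, \eqref{eq:p} gives $p^2\ge\beta/2$. The error in the formula for $P_{00}$ and $P_{11}$ is then at most $|p|/2$, so dominance forces $p>0$. Thus $P_{00},P_{11}\ge\frac12+\frac p2$ and $d_1-d_0=2p$, which gives \eqref{eq:margin}.

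The set of $t$ for which a dominant solution exists contains $0$, and it is closed by compactness. At such a $t$, the Jacobian $P^T$ is strictly diagonally dominant by \eqref{eq:margin}, and the inequalities defining a dominant solution are strict. By the implicit function theorem the set is also open in $[0,1]$.
\end{proof}

\begin{prop}\label{prop:complex}
Let $H$ be typical and $k$ large. If some pair is broken, then $B$ has an increasing nonreal solution.
\end{prop}

\begin{proof}
Let $d^0$ be a dominant solution for $B'$, and let $M^0=\diag(d^0)+B'$. The symbols $\psi_m$ and $P$ refer to $M^0$. Let $\mathcal S$ be the union of the broken pairs and $\mathcal N$ its complement. We look for $M=\diag(d)+B$ with $d$ in the complex polydisc $\Omega$ defined by
\[
|\xi_i|\le L^{-0.9}\quad(i\in\mathcal N),\qquad |s|\le L^{-0.9},\quad |p|\le L^{-0.48}\quad\text{for each broken pair.}
\]
Here $\xi_i=d_i-d_i^0$, and each broken pair has its own coordinates $s,p$ from \eqref{eq:coord}. By Lemma \ref{lem:fine}(c), $d^0\in\Omega$. So $\Delta=M-M^0$ is block diagonal, with norm at most $L^{-0.9}$ on $\mathcal N$ and $O(L^{-0.48})$ on $\mathcal S$. Also, $M$ is of the form \eqref{eq:M}.

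\emph{The eigenvalues in $\mathcal N$.} The eigenvalues of $M^0$ are one apart and $\|\Delta\|=o(1)$. Hence $M$ has a unique eigenvalue near each $m$, continuous in $d$. Taking the Schur complement onto $\psi_m$ shows that it equals $m+\psi_m^T\Delta\psi_m+O(\|\Delta\psi_m\|^2)$. For $m\in\mathcal N$, the squared length of $\psi_m$ on $\mathcal S$ is $O(L^{-0.97})$, by \eqref{eq:P} and Lemma \ref{lem:prob}(b). So this eigenvalue is
\[
m+\sum_{i\in\mathcal N}P_{im}\xi_i+e_m,\qquad e_m=O(L^{-1.45}).
\]
By diagonal dominance and \eqref{eq:margin}, the inverse of $P_{\mathcal N}^T$ has norm at most $2L^{0.51}$ on $\ell^\infty$. All $m\in\mathcal N$ are therefore eigenvalues of $M$ provided that
\begin{equation}\label{eq:fix1}
\xi\ =\ -(P_{\mathcal N}^T)^{-1}e ,
\end{equation}
and every entry of the right side is $O(L^{-0.94})$.

\emph{The eigenvalues in $\mathcal S$.} Fix a broken pair. Lemma \ref{lem:fine}(a) holds for $d^0$, and $I'\subset\mathcal N$, so Lemma \ref{lem:fine}(b) applies to $M$ throughout $\Omega$, with $t=1$ and $h'=h$. We write the equations $\det(z-A-\Sigma(z))=0$ for $z=1$ and $z=0$ in the basis $f_\pm$:
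\begin{align*}
\big(\tfrac12-s-|h|-\Sigma_{++}(1)\big)\big(\tfrac12-s+|h|-\Sigma_{--}(1)\big)&=\big(p-\Sigma_{+-}(1)\big)^2,\\
\big(\tfrac12+s-|h|+\Sigma_{--}(0)\big)\big(\tfrac12+s+|h|+\Sigma_{++}(0)\big)&=\big(p-\Sigma_{+-}(0)\big)^2 .
\end{align*}
The second factor in each line is $1+O(L^{-0.9})$. After dividing by it, each right side is $p^2+O(L^{-1.4})$. By \eqref{eq:q} and \eqref{eq:Sigma},
\[
\Sigma_{++}(1)-\Sigma_{--}(0)=q+O(L^{-1.4}),\qquad \gamma=|h|-\tfrac12+\tfrac q2+O(L^{-1.9}).
\]
The sum and difference of the divided equations thus take the form $p^2=-\gamma+e'$ and $s=e''$, where $e'=O(L^{-1.4})$ and $e''=O(L^{-0.98})$ are continuous functions on $\Omega$. They hold if
\begin{equation}\label{eq:fix2}
p\ =\ \ii\sqrt{\gamma-e'},\qquad s\ =\ e''.
\end{equation}
Here we take the principal square root. It is continuous on $\Omega$ because $e'=o(\gamma)$ by \eqref{eq:broken}, and its size is $O(L^{-0.49})$.

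The right sides of \eqref{eq:fix1} and \eqref{eq:fix2} define a continuous map from $\Omega$ to itself. By Brouwer's theorem it has a fixed point $d$, which is a solution for $B$.

In each broken pair, $d_{j+1}-d_j=2\ii\sqrt\gamma\,(1+o(1))$. So $d$ is nonreal, and $\Re d_i+\Im d_i$ increases across that pair. Between consecutive indices that both lie in $\mathcal N$, it increases by \eqref{eq:margin}. If exactly one of $i,i+1$ lies in $\mathcal S$, then $\{i,i+1\}$ is not large. Lemma \ref{lem:coarse}(c) then gives $d^0_{i+1}-d^0_i>c$, while $d-d^0=o(1)$ in every coordinate. Hence $d$ is increasing.
\end{proof}

\section{Convergence of the Proportion of Real Solutions}\label{sec:count}

We keep the notation of \S\ref{sec:window}. Put $\mu=\frac{\sqrt\pi}4e^{-x}$, and let $\Phi$ be the proportion of permutations $\sigma$ for which $H^\sigma$ has no broken pair.

\begin{lem}\label{lem:poisson}
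$\Phi\to e^{-\mu}$ in probability.
\end{lem}

\begin{proof}
We use the following form of the Chen--Stein bound \cite[Theorem 1]{AGG}. Suppose that each of finitely many events $\mathcal A_u$ has a set of neighbors, which includes $u$, and is independent of the family of its non-neighbors. Then the probability that none of the events occurs differs from $\exp(-\sum_u\PP(\mathcal A_u))$ by at most
\begin{equation}\label{eq:cs}
\sum_{u}\sum_{v\sim u}\PP(\mathcal A_u)\PP(\mathcal A_v)+\sum_u\sum_{v\sim u,\,v\ne u}\PP(\mathcal A_u\cap\mathcal A_v).
\end{equation}

Let $n\in\{1,2\}$, and let $\sigma_1,\dots,\sigma_n$ be independent uniform permutations, independent of $H$. Then $\E\Phi^n$ is the probability that no $H^{\sigma_i}$ has a broken pair. Condition on the permutations, and let $\mathcal A_{i,j}$ be the event that $\{j,j+1\}$ is broken for $H^{\sigma_i}$. By Lemma \ref{lem:prob}(a) and \eqref{eq:tau}, the probabilities of these events add up to $n\mu+o(1)$.

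The event $\mathcal A_{i,j}$ depends only on the entries of $H$ with both indices in $\sigma_i(I(j,r_1))$. Call two events neighbors if these index sets meet. Each event has $O(r_1^2)$ neighbors, so the first sum in \eqref{eq:cs} is $O(r_1^2/k)$.

If two events concern different entries $h$, then both entries must be large, and the joint probability is at most $k^{-2+10\eta}$. These terms contribute $O(r_1^2k^{-1+10\eta})$ to the second sum. Two distinct events concern the same entry only when two indices are consecutive in both $\sigma_1$ and $\sigma_2$. The expected number of such coincidences is less than $2$, and each contributes $O(1/k)$.

Thus $\E\Phi\to e^{-\mu}$ and $\E\Phi^2\to e^{-2\mu}$, and Chebyshev's inequality applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window}]
First let $x$ be finite. Let $\Psi$ be the proportion of $\sigma$ for which $H^\sigma$ is not typical. Each $H^\sigma$ is a hollow GOE matrix, so $\E\Psi\to0$.

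By Proposition \ref{prop:real} and \eqref{eq:inj}, there are at least $(\Phi-\Psi)k!$ real solutions. By Proposition \ref{prop:complex} and \eqref{eq:inj}, there are at least $(1-\Phi-\Psi)k!$ nonreal solutions. Proposition \ref{prop:fr} allows at most $k!$ solutions in all. Therefore
\[
\Big|\frac{R(H,\lambda)}{k!}-\Phi\Big|\ \le\ \Psi ,
\]
and Lemma \ref{lem:poisson} gives the result.

Now let $x=+\infty$. Fix $x'\in\R$ and define $\delta'>0$ by $\delta'^2=8L-4\log L+8x'$. For large $k$ we have $t:=\delta'/\delta\le1$, and $H^\sigma/\delta=tH^\sigma/\delta'$. Proposition \ref{prop:real} and Lemma \ref{lem:poisson}, applied with $\delta'$, show that with high probability
\[
\frac{R(H,\lambda)}{k!}\ \ge\ \exp\Big(-\frac{\sqrt\pi}4e^{-x'}\Big)-o(1).
\]
Letting $x'\to\infty$ completes the proof.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:form}}\label{app:form}

Let $\delta=aL$, and choose $\epsilon\in(0,1)$ with $(1-\epsilon)^{-2}<ab$. If $S$ and $T$ are index sets of size at most $n$, then $\|H_{S,T}\|$ is $\sqrt2$-Lipschitz and has mean $O(\sqrt n)$. There are at most $k^{2n}$ such pairs of nonempty sets. So with high probability
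\begin{equation}\label{eq:sub}
\|H_{S,T}\|\le C\sqrt{nL}\qquad\text{for all $n$ and all } |S|,|T|\le n,
\end{equation}
where $C$ is absolute.

Let $r\ge4$ be a power of two, to be chosen in terms of $a$ and $\epsilon$. Write $v=u+v'$, where $u$ is supported on $\{1,\dots,r\}$ and $v'$ on the remaining indices. Put $Q=\delta\sum_{m>r}(m-2)v_m^2$. By \eqref{eq:sub},
\begin{equation}\label{eq:hh}
|u^TH^\sigma u|\le C\sqrt{rL}\,\|u\|^2 .
\end{equation}

For $r\le2^i<k$, let $z_i$ be $\sqrt{\delta2^i}$ times the length of $v$ on $(2^i,2^{i+1}]$. There are $O(L)$ such $i$, and $\sum z_i^2\le2Q$. By \eqref{eq:sub} and Cauchy--Schwarz,
\begin{equation}\label{eq:tt}
|v'^TH^\sigma v'|\ \le\ C\sum_{i\le i'}\frac{\sqrt{2^{i'}L}\,z_iz_{i'}}{\delta\,2^{(i+i')/2}}
\ \le\ \frac{C\sqrt L}{\delta}\Big(\sum_i2^{-i/2}z_i\Big)\Big(\sum_{i'}z_{i'}\Big)\ \le\ \frac{CQ}{a\sqrt r}.
\end{equation}
Fix $r$ so large that the last expression is at most $\epsilon Q$.

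For $m>r$, let $h_m\in\R^r$ consist of the first $r$ entries of column $m$ of $H^\sigma$. Let $\chi_1\ge\chi_2\ge\cdots$ be the numbers $\|h_m\|^2$ in decreasing order. The arithmetic-geometric mean inequality and rearrangement give
\begin{equation}\label{eq:ht}
2|u^TH^\sigma v'|\ \le\ (1-\epsilon)Q+\frac{\|u\|^2}{(1-\epsilon)\delta}\sum_{m>r}\frac{\|h_m\|^2}{m-2}
\ \le\ (1-\epsilon)Q+\frac{\|u\|^2}{(1-\epsilon)\delta}\sum_{n}\frac{\chi_n}{n}.
\end{equation}
The $\chi_n$ depend on $\sigma$ only through $\sigma(1),\dots,\sigma(r)$. For each of these at most $k^r$ choices, they are the order statistics of independent chi-squared variables with $r$ degrees of freedom. Hence
\[
\PP(\chi_n>y)\ \le\ \binom kn\big(\epsilon^{-r/2}e^{-(1-\epsilon)y/2}\big)^n\ \le\ \Big(\frac{C'k}{n}\,e^{-(1-\epsilon)y/2}\Big)^n,\qquad C'=e\,\epsilon^{-r/2}.
\]
This is at most $k^{-r-2}$ when $y=\frac2{1-\epsilon}\big(\log(C'k/n)+(r+2)L/n\big)$. By a union bound, with high probability
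\[
\sum_n\frac{\chi_n}n\ \le\ \frac{L^2}{1-\epsilon}+O(L)\qquad\text{for all }\sigma .
\]
Adding \eqref{eq:hh}, \eqref{eq:tt} and \eqref{eq:ht}, we obtain for large $k$
\[
|v^TH^\sigma v|\ \le\ Q+\Big(\frac{L}{(1-\epsilon)^2a}+O(\sqrt L)\Big)\|u\|^2\ \le\ Q+bL\|v\|^2 ,
\]
as required. \qed

\section{Proof of Lemma \ref{lem:local}}\label{app:local}

The sum in (a), multiplied by $\delta^2$, is a chi-squared variable with $O(\sqrt L)$ degrees of freedom. Its square root is at most $O(L^{1/4})+\sqrt{2L+2\log L}$, except with probability $1/(kL)$. Since $\delta^2\sim8L$, a union bound over $j$ proves (a).

For (b), let $\Theta=\diag(\sgn(j-m))_{m\in I^c}$. By Lemma \ref{lem:weighted}, with high probability
\begin{equation}\label{eq:b1}
\rho B_{I^c}\rho=O(r^{-1/2}),\qquad \rho B_{I^c,i}=O(1)\quad(i\in I),
\end{equation}
for all $j$ and both radii. For $i,i'\in I$, consider
\[
\sum_{m\in I^c}\Theta_m\rho_m^2\,(H_{im}H_{i'm}-\mathbf 1_{i=i'}).
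\]
This is a weighted sum of independent centered subexponential variables. The weights are at most $1/r$ in modulus, and the sum of their squares is $O(1/r)$. By Bernstein's inequality the sum is $O(\sqrt{L/r}+L/r)$, except with probability $k^{-4}$. So with high probability, for all $j,r,i,i'$,
\begin{equation}\label{eq:b2}
(\rho B_{I^c,i})^T\Theta\,(\rho B_{I^c,i'})=\kappa_0\mathbf 1_{i=i'}+O(r^{-1/2}),\qquad
\kappa_0:=\frac1{\delta^2}\sum_{m\in I^c}\Theta_m\rho_m^2 .
\end{equation}
Here $|\kappa_0|\le L/\delta^2\le1/2$.

The rest of the argument is deterministic. The matrix $B-B'$ is tridiagonal, and by (a) its entries have modulus at most $1$. Hence $\rho M_{I^c,i}=t\rho B_{I^c,i}+O(r^{-1/2})$ for $i\in I$, and $\rho B'_{I^c}\rho=O(r^{-1/2})$. For $m\in I^c$ we also have $(z-d_m)\rho_m^2=\Theta_m+O(r^{-1/2})$. Thus $\rho(z-M_{I^c})\rho=\Theta+O(r^{-1/2})$, and
\[
(z-M_{I^c})^{-1}\ =\ \rho\big(\Theta+O(r^{-1/2})\big)\rho .
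\]
Since $\rho_m\le r^{-1/2}$ on $I^c$, the bound on the columns follows from \eqref{eq:b1}. Take $\kappa=t^2\kappa_0$. By \eqref{eq:b1} and \eqref{eq:b2}, every entry of $E$ is $O(r^{-1/2})$. Consequently
\[
\|\rho E\rho\|\ \le\ \|\rho E\rho\|_{HS}\ \le\ Cr^{-1/2}\sum_{i\in I}\rho_i^2\ =\ O(r^{-1/2}\log r),
\]
which proves \eqref{eq:local}. \qed

\end{document}
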